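# Be-the-Leader Suffices: A Short Proof of Last-Iterate Convergence for RegFTRL

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *Regularization is Enough for Last-Iterate Convergence in Zero-Sum Games* states that entropy-regularized multiplicative weights, coupled with an averaged critic, converges linearly to the quantal response equilibrium of an extensive-form game (EFG). We prove this theorem with one elementary lemma and an induction on depth. The actor and the critic average with the same weights, so the be-the-leader inequality bounds the critic's error directly, without a Kullback–Leibler potential. We keep the full parameter range, recover the stated constants, and obtain a sharper bound with no burn-in period. Like the original proof, ours uses Bellman equations on information states with strategy-independent coefficients. We make this hypothesis explicit and show that the theorem is false without it. We also include a short proof of the companion theorem for normal-form games (NFGs).

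## 1 Introduction

No-regret learning solves two-player zero-sum games through the time average of play. That average is awkward to store when strategies are neural networks, which motivates algorithms whose current strategy converges. Regularized Follow-the-Regularized-Leader (RegFTRL) is such an algorithm. It was introduced in the paper named above, which we cite as [R].

We take the main theorem of [R] to be its Theorem 3, the linear rate for behavior-form strategies in EFGs. Its proof passes through seven lemmas, two of them imported. They bound the iterates and their log-probabilities, derive coupled recursions for the KL and value errors, and convert KL error into a duality gap.

This paper makes three contributions:

1. We replace that chain by a single lemma about one information state. The lemma uses only that the actor optimizes a function affine in the Q-values.
2. We obtain a bound valid from iteration zero, which implies both inequalities of the original theorem.
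3. We isolate a hypothesis that the original proof uses implicitly, and give a two-move counterexample in its absence.

The whole proof of the main theorem is in Appendix A.2.

### 1.1 Related Work

Two lines of work are relevant: potential-function analyses and averaging analyses. In the first, Cen et al. (2023) prove linear convergence of an optimistic regularized actor–critic method in Markov games, using critic step size $\eta\tau$. The proof in [R] follows the same scheme, and it is the only earlier proof of the theorem that we know. Sokota et al. (2023) obtain linear rates without optimism in normal form and sequence form. Chen et al. (2026) treat a one-step critic in discounted single-agent problems, using a three-point inequality and a corrected Bregman potential.

In the second line, regularized policy updates are viewed as greedy steps for averaged Q-values (Vieillard et al., 2020; Cen et al., 2022; Nanda & Chen, 2026). Ota et al. (2026) combine a logit recursion with backward induction to show that a related method converges in finite-length games. Closest to our argument, Zhang et al. (2022) bound the error of an averaged critic by regrets carrying the critic's weights. They also apply a be-the-leader comparison to Nash Q-learning. Their main guarantees are sublinear rates for averaged policies. The be-the-leader inequality itself is classical (Kalai & Vempala, 2005; Cesa-Bianchi & Lugosi, 2006).

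These ingredients are not ours. What we add is the observation that, with geometric weights, they yield the full last-iterate theorem of [R]. Our proof of that theorem invokes no result from these works.

## 2 Preliminaries

### 2.1 Extensive-Form Games

Consider a finite two-player zero-sum game whose information states lie on levels $1,\dots,H$, with root $I_1$. Put $\delta(I)=1$ if player 1 moves at $I$, and $\delta(I)=-1$ if player 2 does. Chance moves are folded into the transitions or treated as states with one action. Each state has at most $|\mathcal A|$ actions, and the rewards of player 1 lie in $[0,1]$.

Fix an interior reference strategy $\mu$ and a weight $\tau>0$. The regularized value $V_\pi(I)$ is the expected sum, from $I$ onward, of the rewards minus the penalties $\delta(I')\tau D_{\rm KL}(\pi(\cdot|I'),\mu(\cdot|I'))$. The **regularized duality gap** is
$$\mathcal E_\tau(\pi)=\max_{p}\big[V_{p^1,\pi^2}(I_1)-V_{\pi^1,p^2}(I_1)\big].$$

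For a distribution $p$ and a vector $q$ on the actions at $I$, define
$$f_I(p,q)=\langle p,q\rangle-\delta(I)\,\tau D_{\rm KL}(p,\mu(\cdot|I)).$$
Let $F_I(q)$ be the maximum of $f_I(\cdot,q)$ if $\delta(I)=1$, and the minimum otherwise. The optimizer is $p\propto\mu(\cdot|I)\exp(\delta(I)q/\tau)$, which we call **greedy for $q$**. Each $f_I(p,\cdot)$ is affine and 1-Lipschitz in the sup norm, so $F_I$ is 1-Lipschitz as well.

### 2.2 Normal-Form Games

An NFG is a matrix $R$ with entries in $[0,1]$. Write $Q^1_\pi=R\pi^2$ and $Q^2_\pi=-R^\top\pi^1$. The duality gap is $\mathcal E(\pi)=\sum_i\max_aQ^i_\pi(a)$.

### 2.3 Other Notations

An unmarked norm is the sup norm. $D_\psi$ denotes the Bregman divergence of $\psi$, summed over the players when applied to profiles. Given a learning rate $\eta$, set $\alpha=\eta\tau$ and $\beta=1-\alpha$. A bar denotes the moving average of a sequence: $\bar x_0=x_0$ and
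$$\bar x_t=\beta\bar x_{t-1}+\alpha x_t=\beta^tx_0+\alpha\sum_{k=1}^t\beta^{t-k}x_k.\tag{1}$$
For $0<\alpha<1$, this is a convex combination.

## 3 Convergence of the Regularized Dynamics

This section states the results. Their proofs are in Appendix A.

### 3.1 Last-Iterate Convergence in NFGs

Given differentiable regularizers $\psi,g^1,g^2$, put $G^i_\pi=Q^i_\pi-\tau\nabla g^i(\pi^i)$. RegFTRL plays
$$\pi^i_t=\arg\max_p\,[\eta\langle p,y^i_t\rangle-\psi(p)],$$
where $y_t^i=\int_0^tG^i_{\pi_k}\,dk$ in continuous time and $y_t^i=\sum_{k<t}G^i_{\pi_k}$ in discrete time. We use the assumptions of [R], reading its unspecified norm as the $\ell_1$ norm that appears in its proof.

**Assumption 1.** *The function $\psi$ is strongly convex, and the iterates lie in a set $\mathcal B^1\times\mathcal B^2$ of interior profiles. This set contains a profile $\pi_\mu$ at which each $G^i_{\pi_\mu}$ is a constant vector. For $p,q\in\mathcal B^i$,*
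$$\langle\nabla g^i(p)-\nabla g^i(q),p-q\rangle\ge\lambda\langle\nabla\psi(p)-\nabla\psi(q),p-q\rangle,\qquad \|\nabla g^i(p)-\nabla g^i(q)\|_1\le L\|p-q\|_1.$$

**Theorem 1** (Theorem 2 of [R]). *Let Assumption 1 hold, and put $D_t=D_\psi(\pi_\mu,\pi_t)$. In continuous time, $D_t\le D_0\exp(-\eta\tau\lambda t)$. In discrete time, if $\psi(p)=\langle p,\ln p\rangle$ and $0<\eta\le\tau\lambda/\tilde L^2$ with $\tilde L=\max\{\tau L,1\}$, then*
$$D_t\le D_0(1+\eta\tau\lambda)^{-t},\qquad \mathcal E(\pi_t)\le\mathcal E(\pi_\mu)+2\sqrt{D_0}\,(1+\eta\tau\lambda)^{-t/2}.$$

**Remark 1.** We include this result so that both linear-rate theorems of [R] are covered. Its proof is the standard exponential-weights calculation, and the main theorem does not depend on it.

### 3.2 Last-Iterate Convergence in EFGs

**Assumption 2** (Bellman equations). *There are rewards $r(I,a)\in[0,1]$ and transition probabilities $P(\cdot|I,a)$ to the next level, both independent of the strategy, such that every $\pi$ satisfies*
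$$Q_\pi=r+PV_\pi,\qquad V_\pi(I)=f_I\big(\pi(\cdot|I),Q_\pi(I,\cdot)\big).\tag{2}$$
*Missing mass in $P$ represents termination. In particular, $P=0$ on level $H$.*

This holds, for example, in perfect-information games with chance and in turn-based Markov games. It is not listed in [R], but the proof there relies on it. Its Lemma 10 cancels a common $r$ and factors out a common $P$ in $Q_t-Q_{\pi_\mu}$. Its duality-gap argument applies (2) to arbitrary deviations.

The **quantal response equilibrium** $\pi_\mu$ is determined backward from level $H$ by
$$Q_*=r+PV_*,\qquad V_*(I)=F_I(Q_*(I,\cdot)),\qquad \pi_\mu(\cdot|I)\text{ greedy for }Q_*(I,\cdot).$$
By (2), $Q_*=Q_{\pi_\mu}$ and $V_*=V_{\pi_\mu}$.

**Algorithm 1** (RegFTRL in EFGs). *Start with $\pi_0$ uniform, $Q_0=0$ and $V_0(I)=f_I(\pi_0(\cdot|I),0)$. For $t\ge1$, set*
$$\begin{aligned}
\pi_t(a|I)&\propto\pi_{t-1}(a|I)^\beta\,\mu(a|I)^\alpha\exp\big(\eta\,\delta(I)\,Q_{t-1}(I,a)\big),\\
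Q_t&=r+PV_{t-1},\\
V_t(I)&=\beta V_{t-1}(I)+\alpha f_I\big(\pi_t(\cdot|I),Q_t(I,\cdot)\big).
\end{aligned}$$

This is Algorithm 1 of [R] in closed form, with the choices made in its Theorem 3: entropic $\psi$, $g=D_{\rm KL}(\cdot,\mu)$ and $\alpha_t=\eta\tau$.

**Theorem 2** (Main theorem). *Let Assumption 2 hold. Suppose that $\mu\ge c/|\mathcal A|$ with $c\in(0,1]$, that $0<\eta\tau\le\frac23$, and that $0<\tau\le1/\max\{1,2\ln(|\mathcal A|/c)\}$. Then, for every $t\ge0$ and every $I$ on level $h$,*
$$\|Q_t(I,\cdot)-Q_*(I,\cdot)\|\le\beta^t(12+21\alpha t)^{H-h},\qquad \mathcal E_\tau(\pi_t)\le\tfrac34\,\beta^t(12+21\alpha t)^H.\tag{3}$$
*In particular, the bounds of Theorem 3 of [R] hold. With $T_s=\lceil\frac1{\eta\tau}\ln(2(9H+19))\rceil$, $T_h=(H-h)T_s$ and $t\ge T_h$,*
$$\|Q_t(I,\cdot)-Q_*(I,\cdot)\|\le(1-\eta\tau)^{t-T_h}t^{H-h},\qquad \mathcal E_\tau(\pi_t)\le8(1-\eta\tau)^{t-T_1}\Big(\frac53H+3t^H\Big).\tag{4}$$

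**Remark 2.** Since $12+21x\le42H\exp(x/(2H))$ for $x\ge0$, (3) gives $\mathcal E_\tau(\pi_t)\le\epsilon$ once $t\ge\frac2{\eta\tau}\big(H\ln(42H)+\ln\frac1\epsilon\big)$.

**Remark 3.** As in the proof in [R], we take $\nabla D_{\rm KL}(p,\mu)=\ln(p/\mu)$. Keeping the additive constant $1$ would shift $f_I$ by $-\delta(I)\tau$. The penalties would then have size at most $3/2$, and (9) and the rest of our proof would hold unchanged.

### 3.3 The Bellman Hypothesis Cannot Be Dropped

In a general imperfect-information game, one can still run Algorithm 1 by computing $r$ and $P$ from some weighting of the histories in each information state. Read in that generality, Theorem 3 of [R] is false.

**Proposition 1.** *There is a perfect-recall game with $H=2$, and parameters in the range of Theorem 2, such that $\mathcal E_\tau(\pi_t)\ge(1-\ln2)/2$ for all $t$. This holds for every weighting of histories, even one that changes with $t$.*

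## 4 Conclusion

The linear rate of RegFTRL in sequential games comes from the common weights of its actor and critic. Be-the-leader shows that each level preserves the factor $(1-\eta\tau)^t$ and costs one factor of order $1+\eta\tau t$. An extension to arbitrary imperfect-information games would require a different critic.

## A Technical Proofs

### A.1 RegFTRL in NFGs

This subsection alone uses two textbook inequalities. Pinsker's inequality says $\|p-q\|_1^2\le2D_{\rm KL}(p,q)$. Hoeffding's lemma says $\ln\mathbb E\exp X\le\mathbb EX+w^2/8$ when $X$ takes values in an interval of length $w$.

*Proof of Theorem 1.* Subtracting the constant vector $G^i_{\pi_\mu}$ does not change the inner products below. The bilinear terms of the two players then cancel, so
$$\sum_i\langle G^i_{\pi_t},\pi^i_t-\pi^i_\mu\rangle\le-\tau\lambda\,[D_t+D_\psi(\pi_t,\pi_\mu)].\tag{5}$$
Let $\psi^*(z)=\max_p[\langle p,z\rangle-\psi(p)]$, whose gradient is the maximizer. Since $\pi^i_t$ is interior, $\nabla\psi(\pi^i_t)-\eta y^i_t$ is a constant vector. Hence
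$$D_t=\sum_i\big[\psi(\pi^i_\mu)+\psi^*(\eta y^i_t)-\eta\langle y^i_t,\pi^i_\mu\rangle\big].$$
In continuous time, $\dot D_t$ is $\eta$ times the left side of (5). Thus $\dot D_t\le-\eta\tau\lambda D_t$, which gives the first claim.

In discrete time, $\psi^*$ is log-sum-exp. Put $m=\sum_i\|\pi^i_t-\pi^i_\mu\|_1$. Pinsker's inequality gives $m^2\le4\min\{D_t,D_\psi(\pi_t,\pi_\mu)\}$. The entries of $G^i_{\pi_t}-G^i_{\pi_\mu}$, and hence those of $G^i_{\pi_t}$, lie in an interval of length
$$\|\pi_t^{-i}-\pi_\mu^{-i}\|_1+\tau L\|\pi_t^i-\pi_\mu^i\|_1\le\tilde Lm.$$
By Hoeffding's lemma, (5) and $\eta\tilde L^2\le\tau\lambda$,
$$\begin{aligned}
D_{t+1}-D_t&=\sum_i\big[\ln\langle\pi_t^i,\exp(\eta G^i_{\pi_t})\rangle-\eta\langle G^i_{\pi_t},\pi^i_\mu\rangle\big]\\
&\le-\eta\tau\lambda[D_t+D_\psi(\pi_t,\pi_\mu)]+\eta^2\tilde L^2m^2/4\ \le\ -\eta\tau\lambda D_t.
\end{aligned}$$
The rate follows from $1-x\le(1+x)^{-1}$ for $x\ge0$. Finally, $\mathcal E(\pi_t)-\mathcal E(\pi_\mu)\le m\le2\sqrt{D_t}$. ∎

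### A.2 RegFTRL in EFGs

Fix an information state and omit it from the notation. Define
$$q_0=-\delta\tau\ln\mu,\qquad q_k=Q_{k-1}\ \ (k\ge1),\qquad d_k=\|q_k-Q_*\|,\qquad e_k=\|Q_k-Q_*\|.$$

**Lemma 1.** *For every $t\ge0$,*
$$|V_t-V_*|\le\bar e_t+2\bar d_t,\qquad \ell_t:=|f(\pi_t,Q_*)-V_*|\le2\bar d_t.$$

*Proof.* The uniform strategy $\pi_0$ is greedy for $q_0$. If $\pi_{t-1}\propto\mu\exp(\delta\bar q_{t-1}/\tau)$, the update gives $\pi_t\propto\mu\exp(\delta(\beta\bar q_{t-1}+\alpha q_t)/\tau)$. So $\pi_t$ is greedy for $\bar q_t$ at all times. The critic is $V_t=\bar v_t$, where $v_k=f(\pi_k,Q_k)$.

We may assume $\delta=1$, since negating all values exchanges the two cases. Put $u_k=f(\pi_k,q_k)$. Because $f(\pi_t,\cdot)$ is affine,
$$F(\bar q_t)=f(\pi_t,\bar q_t)=\beta f(\pi_t,\bar q_{t-1})+\alpha u_t\le\beta F(\bar q_{t-1})+\alpha u_t.\tag{6}$$
As $F(\bar q_0)=u_0$, this gives $F(\bar q_t)\le\bar u_t$, the be-the-leader inequality.

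Now $F$ is 1-Lipschitz and $F(Q_*)=V_*$. Since $\|\bar q_t-Q_*\|\le\bar d_t$ and $u_k\le F(q_k)\le V_*+d_k$, we obtain
$$V_*-\bar d_t\ \le\ F(\bar q_t)\ \le\ \bar u_t\ \le\ V_*+\bar d_t.\tag{7}$$
The first claim follows from (7) by averaging $|v_k-u_k|\le e_k+d_k$. The second follows from
$$V_*\ge f(\pi_t,Q_*)\ge f(\pi_t,\bar q_t)-\bar d_t=F(\bar q_t)-\bar d_t\ge V_*-2\bar d_t.\qquad∎$$

*Proof of Theorem 2.* Fix $t$ and put $K=12+21\alpha t$.

**The Q-values.** We show by induction on $n$ that every state on level $H-n$ satisfies
$$e_k\le\beta^kK^n\qquad(0\le k\le t).\tag{8}$$
Since $\tau\ln(|\mathcal A|/c)\le\frac12$, each penalty has size at most $\frac12$, and $\|q_0\|\le\frac12$. On level $H-n$, the value $Q_*$ collects at most $n+1$ rewards and $n$ penalties. Therefore
$$e_0=\|Q_*\|\le1+3n\le K^n,\qquad d_0\le\tfrac32K^n.\tag{9}$$
This proves (8) for $k=0$ on every level. It also settles $n=0$, where $Q_k=r=Q_*$ for $k\ge1$.

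Assume (8) on level $H-n$. As $\beta\ge\frac13$, we have $d_k=e_{k-1}\le3\beta^kK^n$ for $1\le k\le t$. By (1), for all $s\le t$,
$$\bar e_s+2\bar d_s\le\big[(1+\alpha t)+(3+6\alpha t)\big]\beta^sK^n=\tfrac13\beta^sK^{n+1}.\tag{10}$$
Lemma 1 now gives $|V_s-V_*|\le\beta^{s+1}K^{n+1}$ on this level. Since $Q_{s+1}-Q_*=P(V_s-V_*)$, (8) follows on level $H-n-1$. Taking $k=t$ proves the first part of (3).

**The duality gap.** For any strategy $\sigma$, (2) gives
$$(V_\sigma-V_*)(I)=\big[f_I(\sigma(\cdot|I),Q_*(I,\cdot))-V_*(I)\big]+\sum_a\sigma(a|I)\,\big(P(V_\sigma-V_*)\big)(I,a).$$
Take $\sigma=(p^1,\pi_t^2)$. The bracket is nonpositive at states of player 1 and equals $\ell_t(I)$ at states of player 2. On level $H-n$, Lemma 1 and (10) bound it by $\frac13\beta^tK^{n+1}$. Unrolling from the root gives
$$(V_{p^1,\pi_t^2}-V_*)(I_1)\le\tfrac13\beta^t(K+\dots+K^H).$$
By symmetry, $(V_*-V_{\pi_t^1,p^2})(I_1)$ has the same bound. Adding the two and using $K\ge12$ yields $\mathcal E_\tau(\pi_t)\le\frac23\cdot\frac{12}{11}\beta^tK^H\le\frac34\beta^tK^H$. This proves (3).

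**The constants of [R].** We have $\beta^{-T_s}\ge\exp(\alpha T_s)\ge56$. For $t\ge1$, we also have $K\le26t$, so $K^{H-h}\le\beta^{-T_h}t^{H-h}$. This gives the first part of (4). The second follows from
$$\tfrac34K^H\le\tfrac34\cdot26t\cdot\beta^{-T_1}t^{H-1}\le24\,\beta^{-T_1}t^H.$$
For $t=0$, the condition $t\ge T_h$ forces $h=H$, and the first bounds in (3) and (4) both equal $1$ (with $0^0=1$). The second bound follows from $\frac34\cdot12^H\le9\beta^{-T_1}\le\frac{40}3H\beta^{-T_1}$. ∎

### A.3 The Counterexample

*Proof of Proposition 1.* At the root, player 1 chooses $a\in\{0,1\}$ and receives reward $0$. Player 2 does not observe $a$, and chooses one of two actions at a single information state $I_2$. Player 1 then receives reward $a$. Take $\mu$ uniform, $c=1$, $\tau=\frac12$ and $\eta=1$.

Both root actions lead to $I_2$. Whatever weights are used inside $I_2$, we therefore have $Q_t(I_1,0)=Q_t(I_1,1)$ for all $t$. Hence $\pi_t(\cdot|I_1)$ stays uniform. By switching to $a=1$, player 1 gains $\frac12$ in reward and pays a penalty of $\tau\ln2$. Thus $\mathcal E_\tau(\pi_t)\ge(1-\ln2)/2$ for all $t$, while the bound in (4) tends to zero. ∎
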